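# ORBGRAND: Only Matched Metrics Achieve Capacity on Bit Channels with Continuous LLR, and Application in BICM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered reliability bits guessing random additive noise decoding (ORBGRAND) loses some rate with random codes. Random coding analysis cannot tell whether a better codebook would remove the loss. We settle this question for memoryless binary-input channels whose log-likelihood ratio (LLR) is finite and not purely atomic. With arbitrary codebooks, an integrable, nonconstant metric achieves the mutual information if and only if it is an increasing affine function of the LLR. On symmetric channels with continuously distributed LLR, inverse-cdf rank companding is therefore necessary, up to scale, among nondecreasing integrable rank weights. For those channels we also show that no code saves more than 30% of the random coding redundancy of ORBGRAND. In Gaussian noise with antipodal input, the capacity of ORBGRAND is asymptotically $3/\pi$ of the channel capacity at low SNR. At high SNR, its redundancy exceeds the Shannon redundancy by a factor of order $\mathrm{SNR}^{1/4}$. We apply these results to bit-interleaved coded modulation (BICM) with ideal interleaving.

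## I. Introduction

Guessing random additive noise decoding (GRAND) [1] tests error patterns until it reaches a codeword. ORBGRAND [2] orders the patterns using only the ranks of the bit reliabilities. Its generalized mutual information (GMI) was derived for the additive white Gaussian noise (AWGN) channel in [3], and for general bit channels by Li and Zhang [4]. They traced its gap from the mutual information to the nonlinearity of the reliability cdf $\Psi$. They later showed that companding the ranks by $\Psi^{-1}$ closes the gap [5], and that without companding the gap vanishes only for linear $\Psi$ [6].

These results concern random codes. For a mismatched decoder, structured codes can do better [7], and with nonbinary inputs they can even recover the whole loss [8]. Balakirsky [9] claimed that constant-composition random codes are optimal for binary inputs, but this is false [10], [11]. Hence the GMI does not show whether the loss belongs to the decoder or to the codebook.

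Converses for discrete channels were given by Asadi Kangarshahi and Guillén i Fàbregas [12] and by Somekh-Baruch [13]. For positive binary-input channels, [12, Thm. 2] proves a strict loss when the metric and the LLR order the outputs differently. ORBGRAND, however, preserves that order.

Our main result, Theorem 1, is a necessary and sufficient condition. If the LLR is finite and not purely atomic, then no codebook compensates for any nonlinear distortion of it. The proof reduces a capacity-achieving code to a Gaussian problem and applies Ehrhard's inequality to its convex decoding cells. Theorem 2 then bounds the size of the loss of ORBGRAND on symmetric channels with continuous $\Psi$.

Section II gives the model. Section III presents the two theorems, Section IV applies them to BICM, and Section V concludes.

## II. System Model and ORBGRAND for Arbitrary Codes

### A. System Model

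The channel is memoryless, with input $X\in\{+1,-1\}$ and output densities $q_\pm$ on a standard Borel space. The LLR $T=\ln(q_+(Y)/q_-(Y))$ is assumed finite almost surely. Fix $p=\Pr[X=+1]\in(0,1)$. Under this input, let $Q$ be the output law, $I(p)$ the mutual information in nats, and $\Psi$ the cdf of $|T|$.

Bold letters denote vectors of the code length $N$. The transmitted word $\mathbf X$ is uniform on the codebook. We write $\gamma$ for the standard Gaussian measure in any dimension, $\Phi$ for the normal cdf, and $\bar\Phi=1-\Phi$.

### B. Decoding Rules

A *metric* is a nonconstant $Q$-integrable function $V=v(Y)$. We consider code sequences in which the fraction of $+1$'s in the codewords tends uniformly to $p$. A *decoder with metric* $V$ selects a codeword maximizing $\langle\mathbf x,\tilde{\mathbf V}\rangle$. Here $\tilde{\mathbf V}$ is computed from $\mathbf Y$ and satisfies, for all such sequences,

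$$\mathbb E\|\tilde{\mathbf V}-\mathbf V\|_1=o(N),\qquad V_n=v(Y_n).\tag{1}$$

Ordinary mismatched decoding is the case $\tilde{\mathbf V}=\mathbf V$.

Suppose $\Psi$ is continuous, and let $R_n$ be the rank of $|T_n|$. Let $f\ge0$ be nondecreasing and integrable on $(0,1)$, and not identically zero. *ORB-type GRAND with weight* $f$ uses $\tilde V_n=\operatorname{sgn}(T_n)f(R_n/(N+1))$. ORBGRAND is the case $f(u)=u$. Its metric is

$$V=\operatorname{sgn}(T)\,f(\Psi(|T|)).$$

Indeed, the empirical law of the $\Psi(|T_n|)$ tends to the uniform law, which gives (1) for bounded $f$. Truncating $f$ at height $K$ changes the left side of (1) by $O(N\int(f-K)_+)$, which gives the general case.

Let $C_{\rm dec}(p)$ be the supremum of rates at which the average error probability can tend to zero. On correct decoding, $\max_{\mathbf x}\langle\mathbf x-\mathbf X,\mathbf V\rangle\le2\|\tilde{\mathbf V}-\mathbf V\|_1$, where the maximum is over codewords. By uniform integrability, vanishing error probability therefore implies

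$$\mathbb E\max_{\mathbf x}\langle\mathbf x-\mathbf X,\mathbf V\rangle=o(N).\tag{2}$$

Limiting the number of queries only adds errors, so our converses also cover truncated GRAND.

## III. Converse Analysis of ORBGRAND

### A. Metrics That Achieve the Mutual Information

**Theorem 1.** *Suppose the law of $T$ is not purely atomic. A decoder with metric $V$ satisfies $C_{\rm dec}(p)=I(p)$ if and only if $V=aT+b$ almost surely for some $a>0$ and $b\in\mathbb R$.*

A code sequence achieving the Shannon capacity has constant-composition subcodes that do the same, and their compositions tend to the optimal $p$. So the theorem also covers codes with no composition constraint.

Call the channel *symmetric* if $XT$ is independent of $X$. Then $T$ has a symmetric law under uniform input, which forces $b=0$ for an odd metric.

**Corollary 1.** *On a symmetric channel with continuous $\Psi$, ORB-type GRAND with weight $f$ achieves capacity with some code sequence if and only if $f$ is almost everywhere a positive multiple of $\Psi^{-1}$. ORBGRAND does so if and only if $|T|$ is uniform on an interval starting at zero.*

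*Proof of Theorem 1.* For sufficiency, use constant-composition random codes of rate below $I(p)$. With probability tending to one, the transmitted word has a log-likelihood margin of order $N$. The offset $b$ is common to all codewords, and by (1) the margin survives.

For necessity, a diagonal argument gives codes with rate tending to $I(p)$ and vanishing error probability. By Fano's inequality, as in [14],

$$H(\mathbf X|\mathbf Y)=o(N),\qquad D(P_{\mathbf Y}\|Q^N)=NI(p)-I(\mathbf X;\mathbf Y)+o(N)=o(N).\tag{3}$$

Take $L$ so large that the nonatomic part of the law of $T$ charges $(-L,L)$. We use three lemmas, proved in Appendix A.

**Lemma 1.** *There is a nondecreasing real-analytic function $g$ on $\mathbb R$ such that $V=g(T)$ almost surely on $\{|T|\le L\}$.*

Since $L$ can be arbitrarily large and $V$ is nonconstant, it suffices to show that $g$ is affine. Suppose it is not. Then $g'$ takes each value only finitely often on $[-L,L]$. Hence the support of the nonatomic part contains $t_1,t_2\in(-L,L)$ with

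$$w_1:=g'(t_1)>w_2:=g'(t_2)\ge0.$$

For small $\delta>0$ and $j=1,2$, put $B_j=\{|T-t_j|<\delta\}$ and

$$m_j=\mathbb E[X|B_j],\qquad \sigma_j^2=\tfrac14\operatorname{var}(T|B_j)>0,\qquad \omega_j=\sqrt{\frac{\operatorname{var}(V|B_j)}{\operatorname{var}(T|B_j)}}.$$

As $\delta\to0$, we have $\omega_j\to w_j$, and $m_j$ stays away from $\pm1$.

Define side information $S$ as follows. On $B_j$, set $S=j$ with a probability $\pi_j\in(0,1]$. In all other cases, let $S$ reveal $Y$. Choose $\pi_1,\pi_2$ so that

$$\epsilon:=\Pr[S=j]\,\sigma_j^2(1-m_j^2)$$

is the same for both $j$, and put $\mathcal E=N\epsilon$. The notation $o(\mathcal E)$ refers to letting $N\to\infty$ first and then $\delta\to0$. It therefore absorbs $o(N)$ terms.

Generate $\mathbf S$ coordinatewise, and say that position $n$ has *class* $j$ if $S_n=j$. Define a vector $A$, indexed by the positions of the two classes, by $A_n=\sigma_j(X_n-m_j)$. Each class contributes $\mathcal E+o(\mathcal E)$ to $\mathbb E|A|^2$. Let $W$ be the diagonal matrix with entry $\omega_j$ on class $j$.

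**Lemma 2.** *There is $c\in(0,1)$, independent of $\delta$, for which the following hold.*

1. *$H(A|\mathbf S)=\mathcal E+o(\mathcal E)$.*
2. *Fix $\kappa\in[0,1]$. Form $Y_\kappa$ by multiplying $A$ by $1+\kappa$ on class 1 and by $1-c\kappa$ on class 2, and adding independent standard Gaussian noise. Then*
$$D(P_{Y_\kappa|\mathbf S}\|\gamma\,|P_{\mathbf S})=\big[\kappa(1-c)+\tfrac12\kappa^2(1+c^2)\big]\mathcal E+o(\mathcal E).\tag{4}$$
3. *For every coupling of $(\mathbf S,A)$ with a vector $G$ that is standard Gaussian given $\mathbf S$,*
$$\mathbb E\langle WA,G\rangle\le(w_1+w_2)\mathcal E+o(\mathcal E).\tag{5}$$

The third lemma is purely Gaussian, and it is the core of the proof.

**Lemma 3.** *Let $A$ be a finitely supported random vector with $P=\mathbb E|A|^2$, and let $\Omega$ be diagonal with entries in $(0,1]$. Couple $A$ with $G\sim\gamma$ so as to maximize $\mathbb E\langle\Omega A,G\rangle$, and put*

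$$d_0=D\big(P_{G|A}\,\|\,\mathcal N(A,\mathrm{Id})\,|P_A\big)=H(A)-\mathbb E\langle A,G\rangle+P/2.$$

*Then for every $\rho\in(0,1)$ and every square-integrable $Y'$ jointly distributed with $A$,*

$$\rho\,\mathbb E\langle\Omega A,Y'-A\rangle\le D(P_{Y'}\|\gamma)+6e^{\rho/(1-\rho)}\big(\sqrt{Pd_0}+d_0\big).\tag{6}$$

We apply Lemma 3 conditionally on $\mathbf S$, with $\Omega=(\mathrm{Id}+W)/(1+\omega_1)$.

Talagrand's inequality [15] couples any law $\nu$ to $\gamma$ with mean squared distance at most $2D(\nu\|\gamma)$. By (4) with $\kappa=0$, it couples $Y_0$ to a conditionally standard Gaussian $G$ with $\mathbb E|Y_0-G|^2=o(\mathcal E)$. By Cauchy–Schwarz, this coupling satisfies

$$\mathbb E\langle(\mathrm{Id}+W)A,G\rangle\ge(2+w_1+w_2)\mathcal E-o(\mathcal E),$$

and hence so does the optimal one. Subtracting (5) gives $\mathbb E\langle A,G\rangle\ge2\mathcal E-o(\mathcal E)$ for the optimal coupling. By part 1 of Lemma 2,

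$$\mathbb E\,d_0\le\mathcal E-2\mathcal E+\mathcal E+o(\mathcal E)=o(\mathcal E).$$

Now take $Y'=Y_\kappa$ in (6) and average over $\mathbf S$. The last term is $o(\mathcal E)$ by Cauchy–Schwarz. Dividing by $\mathcal E$ and passing to the limit gives

$$\rho\kappa\Big(1-c\,\frac{1+w_2}{1+w_1}\Big)\le\kappa(1-c)+\tfrac12\kappa^2(1+c^2).$$

Divide by $\kappa$, and let $\kappa\to0$ and $\rho\to1$. We obtain $w_2\ge w_1$, a contradiction. ∎

### B. Discussion on the Size of the Gap

Throughout this subsection the channel is symmetric, $\Psi$ is continuous, and codes are unconstrained. Write $I=I(1/2)$, and let $C_{\rm ORB}$ be the supremum of rates achievable with ORBGRAND. With $T_1,T_2$ independent LLRs under input $+1$, put

$$\Delta=\mathbb E[\Psi(|T|)\mathbf 1\{XT<0\}]=\tfrac12\Pr[T_1+T_2<0],\qquad \mu=\tfrac12-2\Delta.$$

The achievable rate of [4, Thm. 1] is

$$I_{\rm ORB}=\ln2-\inf_{s>0}\Big\{\int_0^1\ln(1+e^{-su})\,du+s\Delta\Big\}.\tag{7}$$

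**Proposition 1.** *Let the metric be an odd function of $T$, and let $Z=XV$. Couple $Z$ with a variable $U\in[-u_0,u_0]\cup\{1\}$, where $u_0<1$, such that the measure $(1-u)P_U(du)$ is even. If*

$$\mathbb E\Big[\frac{Z(1-U)}{1-m^2U^2};\,U<1\Big]<0\quad\text{for all }m\in[0,1],\tag{8}$$

*then no rate above $\mathbb E\ln(1+U)$ is achievable.*

*Proof.* See Appendix B. ∎

The idea of using an auxiliary receiver to supply a competing codeword is Somekh-Baruch's [13]. Her binary-input bound imposes a sign condition at each auxiliary output, whereas (8) requires only certain averages of those conditions.

Proposition 1 cannot prove Theorem 1. For $V=\tanh(T/2)$, condition (8) at $m=1$ gives $\mathbb E[(1+Z)/(1+U)]\le1$. Jensen's inequality then gives $\mathbb E\ln(1+U)\ge\mathbb E\ln(1+Z)=I$, so the bound is trivial. For ORBGRAND, however, it is effective.

**Theorem 2.** *For symmetric channels with continuous $\Psi$, the following hold.*

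*(a) With $J=\min\{\pi\sqrt{\Delta/3},\ln2\}$,*
$$0.7J\le\ln2-C_{\rm ORB}\le\ln2-I_{\rm ORB}\le J.$$

*(b) As $\mu\to0$, both $C_{\rm ORB}$ and $I_{\rm ORB}$ equal $\frac32\mu^2(1+O(\mu))$, uniformly over channels.*

*(c) If $\Delta\to0$ and $\Pr[XT<0]=o(\sqrt\Delta)$, then $\ln2-C_{\rm ORB}\ge(\pi^2/6-o(1))\sqrt\Delta$. Thus the constant $0.7$ improves in the limit to $\pi/\sqrt{12}\approx0.907$.*

*Proof.* See Appendix B. ∎

As an example, let $Y=\sqrt{\mathsf{snr}}\,X+G$ with $G$ standard normal. Then $\Delta=\frac12\bar\Phi(\sqrt{2\,\mathsf{snr}})$.

At low SNR, $\mu^2\sim\mathsf{snr}/\pi$ and $I\sim\mathsf{snr}/2$, so $C_{\rm ORB}/I\to3/\pi$. This is also the classical efficiency of the Wilcoxon test in Gaussian noise [16]. With Rayleigh fading known at the receiver, $\mu^2\sim9\,\mathsf{snr}/32$ and the limit is $27/32$.

At high SNR, $\sqrt\Delta\sim\frac12(\pi\,\mathsf{snr})^{-1/4}e^{-\mathsf{snr}/2}$ and $\Pr[XT<0]=\bar\Phi(\sqrt{\mathsf{snr}})$, so (c) applies. Dominated convergence and $\int e^{t/2}\ln(1+e^{-t})\,dt=2\pi$ give

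$$\ln2-I\sim\sqrt{\pi/(2\,\mathsf{snr})}\;e^{-\mathsf{snr}/2}.\tag{9}$$

Consequently,

$$\Big(\frac{\pi}{\sqrt{12}}-o(1)\Big)\frac{(\pi\,\mathsf{snr})^{1/4}}{\sqrt6}\le\frac{\ln2-C_{\rm ORB}}{\ln2-I}\le(1+o(1))\frac{(\pi\,\mathsf{snr})^{1/4}}{\sqrt6}.$$

The absolute rate loss vanishes, but the relative cost in redundancy grows without bound, although slowly, whatever the code.

## IV. Application in BICM

We use the memoryless model of BICM with ideal interleaving [17], for $2^m$ distinct, bijectively labeled signal points. Under *separate ranking*, as in [4], each label position has its own balanced code ($p=1/2$) and its own decoder. Under *joint ranking*, one decoder ranks all bits. Each bit is then randomly scrambled and sent at a uniformly random label position, which the receiver knows and on which the codebook cannot depend. The resulting bit channel is symmetric.

**Proposition 2.**

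*(a) On AWGN channels, and on Rayleigh fading channels with the gain known at the receiver, ORBGRAND stays strictly below the BICM capacity. This holds for either ranking, every constellation and labeling, and every positive SNR.*

*(b) With joint ranking on the AWGN channel and a fixed constellation, $(\ln2-C_{\rm ORB})/(\ln2-I)$ is at least a positive constant times $\mathsf{snr}^{1/4}$ at high SNR.*

*(c) With joint ranking on the AWGN channel at fixed SNR, and $2^m$-PAM with the binary reflected Gray labeling, the rate per symbol $mC_{\rm ORB}$ is $O(1/m)$. The BICM capacity stays bounded away from zero.*

*Proof.* (a) Each bit LLR is real-analytic in the received signal and the gain. It is unbounded, because the posterior concentrates on one signal point far out along a generic ray. Hence $\Psi$ is continuous, and the bounded ORBGRAND metric is not affine in $T$. Theorem 1 applies.

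(b) Let $s_0$, which is proportional to $\mathsf{snr}$, be the antipodal SNR of a nearest pair of points. The quantity $2\Delta$ is the least error probability for a bit sent twice. With probability bounded below, both transmissions use that pair at a position where its labels differ. Revealing this event shows that $\Delta$ is at least a constant times $\bar\Phi(\sqrt{2s_0})$.

On the other hand, $\ln2-I$ is at most the equivocation of the signal point. By $\ln(1+\sum a_i)\le\sum\ln(1+a_i)$, this is at most $2^m$ times the antipodal equivocation at $s_0$. Now use (9) and Theorem 2(a).

(c) Flipping the $j$-th Gray bit moves the signal by at most $2^{1-j}$ times the span of the constellation, which is bounded. So the two output laws of that bit are $O(2^{-j})$ apart in total variation. Thus $\mu\le\mathbb E\tanh(|T|/2)=O(1/m)$, and Theorem 2(b) applies. The sign bit alone keeps the BICM capacity away from zero. ∎

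## V. Conclusion

When the LLR is finite and not purely atomic, only a matched metric can achieve the mutual information of a bit channel. The loss that [4] attributes to the nonlinearity of $\Psi$ therefore cannot be removed by code design. On symmetric channels with continuous $\Psi$, the GMI gives the capacity of ORBGRAND to first order at low rate, and its redundancy to within 30% at every rate. Theorem 1 does not cover purely atomic LLRs and does not quantify the gap. The exact value of $C_{\rm ORB}$ at a fixed SNR is not determined here.

## Appendix A: Proof of Lemmas 1–3

We use two standard tools. Marton's inequality [18] couples any law $\nu$ to a product law $\nu'$ on $N$ coordinates with expected Hamming distance at most $\sqrt{ND(\nu\|\nu')/2}$. We also compare channels by replacing one coordinate at a time, following Körner and Marton [19].

### A. Proof of Lemma 1

Put $\bar m=2p-1$ and $s=\mathbb E[X|Y]-\bar m$, which is an increasing analytic function of $T$. Under any input law, the output density relative to $Q$ is $1+bs$ for some $b\in[-1/(1-\bar m),\,1/(1+\bar m)]$. Let $k_b=b^{-1}\ln(1+bs)$, with $k_0=s$.

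Let $\xi(Y)$ be bounded and supported on $B=\{|T|\le L\}$. We claim that

$$\mathbb E\xi=0\ \text{ and }\ \max_b\mathbb E[\xi k_b]<0\quad\Longrightarrow\quad\mathbb E[\xi V]\le0.\tag{10}$$

For small $\eta>0$, consider the channel that, under input $p$, has output law $Q$ and posterior mean $\bar m+s+\eta\xi$. Under the input law indexed by $b$, the divergence of its output from $Q$ differs from the original one by

$$b^2\big(\eta\,\mathbb E[\xi k_b]+O(\eta^2)\big)\le0,$$

uniformly in $b$.

Replace the original channel by this one, one coordinate at a time. Conditioning on the other outputs and using the chain rule shows that the divergence from $Q^N$ never increases. By (3), the new output $\mathbf Y'$ has divergence $o(N)$ from $Q^N$.

By Marton's inequality, $\mathbf Y$ and $\mathbf Y'$ can be coupled to differ in $o(N)$ positions on average. Their marginals have bounded densities relative to $Q$, so uniform integrability and (2) give

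$$\mathbb E\max_{\mathbf x}\langle\mathbf x,v(\mathbf Y')\rangle=N\,\mathbb E[XV]+o(N).$$

The transmitted word alone attains $N(\mathbb E[XV]+\eta\mathbb E[\xi V])+o(N)$. This proves (10).

Let $\xi_0=(\mathbb E[s|B]-s)\mathbf 1_B$. It has mean zero. Also $\max_b\mathbb E[\xi_0k_b]<0$, since $dk_b/ds$ has a uniform positive lower bound. Adding small multiples of $\xi_0$ to $\xi$ extends (10) to the case $\max_b\mathbb E[\xi k_b]\le0$.

By the Hahn–Banach theorem, $V$ is then a limit in $L^1(B,Q)$ of functions $c_i+\int k_b\,\nu_i(db)$ with $\nu_i\ge0$. Testing against $\xi_0$ bounds the masses of the $\nu_i$, and hence also the $c_i$. Along a weakly convergent subsequence we obtain $V=c_\infty+\int k_b\,\nu(db)$ on $B$. This is a nondecreasing analytic function of $T$. ∎

### B. Proof of Lemma 2

*Parts 1 and 2.* Write a general input law as proportional to $P_X(x)(1+\beta x)$, with $|\beta|\le1$. Bayes' rule gives

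$$\Pr\nolimits_\beta[S=j]\;\sigma_j^2\operatorname{var}_\beta(X|S=j)=\frac{\epsilon(1-\beta^2)}{(1+\beta\bar m)(1+\beta m_j)}.$$

Given $S=j$, the LLR of $Y$ is $T$ minus a constant and has magnitude at most $2\delta$. A second-order expansion therefore gives

$$I_\beta(X;Y|S=j)=\tfrac12\sigma_j^2\operatorname{var}_\beta(X|S=j)+o(\sigma_j^2),$$

uniformly in $\beta$. Observing $\lambda_j\sigma_j(X-m_j)$ in standard Gaussian noise gives the same expression, with the main term multiplied by $\lambda_j^2$.

So replacing $Y$ by this observation, while keeping $S$, lowers the mutual information by

$$\frac{\epsilon(1-\beta^2)}{2(1+\beta\bar m)}\sum_{j=1}^2\frac{1-\lambda_j^2}{1+\beta m_j}+o(\epsilon).$$

Choose $c>0$ with $c\le(1-|m_2|)/2$ for all small $\delta$. For $\lambda_1=1+\kappa$ and $\lambda_2=1-c\kappa$, the first summand is at most $-\kappa$ and the second at most $\kappa$. Hence the loss is at most $o(\epsilon)$ under every input law.

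Replace the coordinates one at a time, conditioning on the others. By (3), $H(\mathbf X|\mathbf S,Y_\kappa)=o(\mathcal E)$. Therefore

$$H(\mathbf X|\mathbf S)-o(\mathcal E)\le I(A;Y_\kappa|\mathbf S)\le H(A|\mathbf S)\le H(\mathbf X|\mathbf S).$$

Moreover,

$$H(\mathbf X|\mathbf S)\ge NI(p)-NI(X;S)-o(N)=\mathcal E-o(\mathcal E),$$

while $I(A;Y_0|\mathbf S)\le\frac12\mathbb E|A|^2=\mathcal E+o(\mathcal E)$. So every quantity in the chain equals $\mathcal E+o(\mathcal E)$, which gives part 1.

The divergence in (4) equals $\frac12(\lambda_1^2+\lambda_2^2)\mathcal E-I(A;Y_\kappa|\mathbf S)+o(\mathcal E)$, which gives part 2.

*Part 3.* We use Lindeberg replacement for a smoothed maximum, as in [20]. In class $j$, put $u_n=V_n-\mathbb E[V|B_j]$. Up to a term independent of $\mathbf x$,

$$\langle\mathbf x,\mathbf V\rangle=a(\mathbf x)+\sum_n(x_n-m_j)u_n.$$

Here the sum runs over the two classes, $j$ is the class of $n$, and the function $a$ is determined by $\mathbf S$. For fixed $\theta>0$, define

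$$F(u)=\frac1\theta\ln\sum_{\mathbf x}P(\mathbf x|\mathbf S)\exp\Big\{\theta a(\mathbf x)+\theta\sum_n(x_n-m_j)u_n\Big\}.$$

This is at most the maximum over codewords. The posterior mean of $X$ has derivative $(1-m_j^2)/2+o(1)$ in $T$ on $B_j$, so $\operatorname{cov}(X,V|B_j)=2w_j\sigma_j^2(1-m_j^2)+o(\sigma_j^2)$. Thus (2) gives

$$\mathbb EF(u)\le\mathbb Ea(\mathbf X)+2(w_1+w_2)\mathcal E+o(\mathcal E).$$

We make two replacements. First, by (3) and the chain rule, the law of $\mathbf Y$ given $\mathbf S$ has average divergence $o(N)$ from the corresponding product law under $Q^N$. The $u_n$ are bounded, and $F$ is 2-Lipschitz in each. By Marton's inequality, we may make the $u_n$ conditionally independent, with their laws under $Q(\cdot|B_j)$, at cost $o(N)$.

Second, replace each $u_n$ by $2\sigma_j\omega_jG_n$, which has the same mean and variance. Both third absolute moments are $O(\delta\sigma_j^2)$, and $|\partial_n^3F|\le8\theta^2$. By Taylor's theorem, the total cost is $O(\theta^2\delta\mathcal E)$.

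Finally, given any coupling of $(\mathbf S,A)$ with $G$, draw $\mathbf X$ from its law given $(\mathbf S,A)$, conditionally independently of $G$. Then $I(\mathbf X;G|\mathbf S)\le H(A|\mathbf S)$. The Gibbs variational inequality gives

$$\mathbb EF\big((2\sigma_j\omega_jG_n)_n\big)\ge\mathbb Ea(\mathbf X)+2\mathbb E\langle WA,G\rangle-H(A|\mathbf S)/\theta.$$

Since $\theta$ is arbitrary, part 1 yields (5). ∎

### C. Proof of Lemma 3

Ehrhard's inequality [21] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Paouris and Valettas [22] used it to obtain deviation bounds stronger than Gaussian concentration, and Step 3 below is in the same spirit.

If $A$ is constant, then $d_0=P/2$, and (6) follows from $D(P_{Y'}\|\gamma)\ge\frac12|\mathbb EY'|^2$. Assume that $A$ is not constant.

By Kantorovich duality [23], the optimal coupling has the form

$$A=\arg\max_z\{\langle\Omega z,G\rangle+a(z)\}$$

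for some offsets $a(z)$. Denote its cells by $K_z$. Since $A$ is a function of $G$, the two expressions for $d_0$ agree. Since $P_{G|A=z}$ is supported on $K_z$,

$$\mathbb E[-\ln\gamma(K_A-A)]\le d_0.\tag{11}$$

Also $\mathbb E|\mathbb E[G|A]-A|^2\le2d_0$, so

$$\mathbb E\langle\Omega A,G-A\rangle\le\sqrt{2Pd_0},\qquad H(A)\ge P/2-\sqrt{2Pd_0}.\tag{12}$$

*Step 1: making the cells congruent.* Take a string $x=(z_1,\dots,z_k)$ whose type tends to $P_A$ as $k\to\infty$. Let $\mathcal X$ be the set of its rearrangements, and let $\Omega$ act blockwise. Then $|x|^2=kP+o(k)$ and $\ln|\mathcal X|=kH(A)+o(k)$. Define

$$M(y)=\max_{x'\in\mathcal X}\langle\Omega x',y-x'\rangle,\qquad\Lambda(\rho)=\ln\int e^{\rho M}d\gamma.$$

The cells $\mathcal K_{x'}$ of this maximum are convex, and block permutations act transitively on them. The offsets have the same sum on every rearrangement, so $\mathcal K_x\supseteq\prod_iK_{z_i}$. With $K=\mathcal K_x-x$, (11) gives

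$$r_0^2:=-2\ln\gamma(K)\le2kd_0+o(k).\tag{13}$$

Adding the offsets and maximizing each block separately gives, by (12),

$$\Lambda'(0)=\int M\,d\gamma\le k\sqrt{2Pd_0}+o(k).\tag{14}$$

Let $Y$ have density $f=e^{\rho M-\Lambda}$ relative to $\gamma$, and let $\hat X$ index its cell. Put

$$D=D(P_Y\|\gamma)=\rho\Lambda'-\Lambda,\qquad d=D\big(P_{Y|\hat X=x}\|\mathcal N(x,\mathrm{Id})\big).$$

By symmetry, $d$ does not depend on $x$.

*Step 2: bounding $D$ by $d$.* Let $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,G'$, with $G'\sim\gamma$ independent. Let $f_t$ and $f_{t,x}$ be its densities relative to $\gamma$, unconditionally and given $\hat X=x$.

Since $\nabla f=\rho\Omega\hat Xf$ almost everywhere,

$$\mathbb E[\nabla\ln f_{t,\hat X}(Y_t)\,|\,Y_t]=\nabla\ln f_t(Y_t)=e^{-t}\rho\,\Omega m_t,\qquad m_t=\mathbb E[\hat X|Y_t].$$

De Bruijn's identity [24] expresses a divergence as the integral of relative Fisher information along this flow. Together with conditional Jensen, it gives

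$$D=\int_0^\infty e^{-2t}\,\mathbb E|\rho\Omega m_t|^2dt,$$

$$d=\int_0^\infty\mathbb E|\nabla\ln f_{t,\hat X}(Y_t)-e^{-t}\hat X|^2dt\ge\int_0^\infty e^{-2t}\,\mathbb E|(\mathrm{Id}-\rho\Omega)m_t|^2dt.$$

Hence

$$D\le\frac{\rho^2}{(1-\rho)^2}\,d.\tag{15}$$

*Step 3: bounding $d$ by $\Lambda$.* Put $u=(\rho\Omega-\mathrm{Id})x$, so that $|u|\le|x|$. Define $r(t)$ by $\gamma(K-tu)=\bar\Phi(r(t))$, and let $\psi=-\ln\bar\Phi$. Set

$$h(t)=\ln\int_Ke^{t\langle u,z\rangle}d\gamma(z)=\tfrac12t^2|u|^2-\psi(r(t)).$$

The substitution $y=x+z$ gives

$$\Lambda=\ln|\mathcal X|-\tfrac12|x|^2+h(1),\qquad d=h'(1)-h(1).\tag{16}$$

Since $K$ is convex, Ehrhard's inequality shows that $r$ is convex. The Gaussian tail bound gives $r(0)\le r_0$. Writing $r_1=r(1)$, we get $r'(1)\ge r_1-r_0$. The Neyman–Pearson lemma gives $r_1\le r_0+|u|$.

For every real $r$, we have $r_+\le\psi'(r)\le r_++1$ and $2\psi(r)-r\psi'(r)\le2r_++2$. For $r\ge0$, the second bound follows by integrating the first. For $r<0$, it follows from $\psi(r)\le\ln2$ and $|r|\psi'(r)\le1/2$. Therefore

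$$d-h(1)=2\psi(r_1)-\psi'(r_1)r'(1)\le(r_0+2)(r_0+|x|+1).$$

Combining this with (12), (13) and (16) gives, uniformly in $\rho\in(0,1)$,

$$d\le\Lambda+b_k,\qquad b_k=3k\big(\sqrt{Pd_0}+d_0\big)+o(k).\tag{17}$$

*Step 4: integration.* Let $\ell(\rho)=\Lambda(\rho)/\rho$. By (14), we may take $b_k\ge\max\{\ell(0+),0\}$. By (15) and (17),

$$\ell'(\rho)=\frac D{\rho^2}\le\frac{\ell(\rho)_++b_k}{(1-\rho)^2}.$$

Gronwall's inequality yields $\Lambda(\rho)\le2b_ke^{\rho/(1-\rho)}$.

Take $k$ independent copies of $(A,Y')$. Changing $o(k)$ of the copies of $A$, on average, produces a member of $\mathcal X$. Hence

$$\mathbb EM(Y'_1,\dots,Y'_k)\ge k\,\mathbb E\langle\Omega A,Y'-A\rangle-o(k).$$

The Gibbs inequality bounds $\rho$ times the left side by $\Lambda(\rho)+kD(P_{Y'}\|\gamma)$. Dividing by $k$ and letting $k\to\infty$ proves (6). ∎

## Appendix B: Proof of Proposition 1 and Theorem 2

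### A. Proof of Proposition 1

Take i.i.d. pairs $(Z_n,U_n)$ independent of $\mathbf X$, and realize $V_n=X_nZ_n$. The auxiliary channel with output $\Theta_n=X_nU_n$ has likelihood proportional to $1+x\Theta_n$ and capacity $\mathbb E\ln(1+U)$.

Draw a codeword $\mathbf X'$ from the posterior given $\boldsymbol\Theta$. Condition on $(Z_n,U_n)$ and on all $\Theta_i$ with $i\ne n$, and let $m$ be the conditional mean of $X_n$. The conditional probability that $X'_n\ne X_n$ is zero if $U_n=1$. Otherwise it equals

$$\sum_{x=\pm1}\frac{1+mx}2\cdot\frac{(1-mx)(1-U_n)}{2(1+mxU_n)}=\frac{(1-m^2)(1-U_n)}{2(1-m^2U_n^2)}.$$

Here $m$ is independent of $(Z_n,U_n)$. By compactness, (8) still holds with $Z+\eta$ in place of $Z$ for some $\eta>0$. Writing $d_H$ for Hamming distance, we obtain

$$\mathbb E\langle\mathbf X'-\mathbf X,\mathbf V\rangle=-2\sum_n\mathbb E[Z_n;\,X'_n\ne X_n]\ge2\eta\,\mathbb Ed_H(\mathbf X,\mathbf X').$$

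Above the auxiliary capacity, $H(\mathbf X|\boldsymbol\Theta)$ is of order $N$. By the bitwise Fano inequality, so is $\mathbb Ed_H(\mathbf X,\mathbf X')$. This contradicts (2). ∎

### B. Proof of Theorem 2

For ORBGRAND, $|Z|$ is uniform on $[0,1]$, and the density of $Z$ is at most $1/2$ on $[-1,0]$. Also $\mathbb E[-Z;Z<0]=\Delta\le1/4$ and $\mathbb EZ=\mu$. Let $p_e=\Pr[Z<0]$, and let $F^{-1}$ be the quantile function of $Z$. Note that $F^{-1}(u)\le u$.

*(a)* The integral in (7) is at most $\pi^2/(12s)$, which gives the upper bound.

For the lower bound, put $\Gamma(u)=\Delta+\int_0^uF^{-1}$. If $u\ge p_e$, then $\Gamma(u)\le u^2/2$. If $u<p_e$, the density bound gives $\Gamma(u)\le F^{-1}(u)^2/4$, so $(\sqrt\Gamma)'\le-1$. Thus

$$\Gamma(u)\le\max\{u^2/2,\ (\sqrt\Delta-u)^2\}.$$

Let $q=\min\{2.29\sqrt\Delta,1\}$. Set $U=-1/2$ on the lowest $q/4$ of the probability mass of $Z$, $U=1/2$ on the next $3q/4$, and $U=1$ elsewhere. Condition (8) becomes

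$$2\Gamma(q/4)+\Gamma(q)<3\Delta.$$

If $q<1$, the left side is at most $(2\cdot0.4275^2+2.29^2/2)\Delta<2.99\Delta$. If $q=1$, then $\Delta>0.19$, and the left side is at most $1/8+1/2-\Delta<3\Delta$.

Proposition 1 now gives $\ln2-C_{\rm ORB}\ge q\,h_b(1/4)>0.562q\ge0.7J$, where $h_b$ is the binary entropy.

*(b)* Formula (7) can be rewritten as $I_{\rm ORB}=\sup_{s>0}\{s\mu-\int_0^1\ln\cosh(su)\,du\}$, which is at least $3\mu^2/2$.

Let $\tau(u)=\mathbb E[\operatorname{sgn}Z\mid|Z|=u]\ge0$, so that $\mu=\int_0^1u\tau(u)\,du$. For $\lambda\in(0,1)$, set $|U|=\lambda|Z|$. Given $|Z|=u$, give $\operatorname{sgn}U$ mean $\lambda u$ and couple it maximally with $\operatorname{sgn}Z$. The product of the two signs then has conditional mean $1-|\tau(u)-\lambda u|\ge0$.

The left side of (8) is therefore at most

$$\frac\mu{1-\lambda^2}-\lambda\Big(\frac13-\mu-\frac\lambda4\Big).$$

For $\lambda=3\mu(1+6\mu)$ this equals $-\frac34\mu^2+O(\mu^3)$, which is negative for small $\mu$. Finally, $\mathbb E\ln(1+U)=\lambda^2/6+O(\lambda^4)=\frac32\mu^2(1+O(\mu))$.

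*(c)* Let $\alpha(l)=1/(1+e^{-l})$. Fix $L_0>0$ and $\eta\in(0,1)$, and put $b=\sqrt{(1-\eta)\alpha(L_0)\Delta}$.

Take $U=\tanh(L/2)$, where $L$ has density $b\alpha(l)$ on $(-L_0,L_0)$, mass $p_e$ at $-L_0$, mass $p_ee^{L_0}$ at $L_0$, and its remaining mass at $+\infty$. Set $L=-L_0$ exactly when $Z<0$, and couple the rest monotonically.

At $L=l\in(-L_0,L_0)$ we then have $Z\le p_e+b\ln(1+e^l)$. The atom at $L_0$ contributes $o(\Delta)$ to (8). With $u_0=\tanh(L_0/2)$, the left side of (8), multiplied by $(1-m^2u_0^2)/2$, is at most

$$-\alpha(L_0)\Delta+b^2\int_{-\infty}^\infty\ln(1+e^l)\,\alpha(l)\alpha(-l)\,dl+o(\Delta).$$

The integral equals one, so this is eventually negative, uniformly in $m$. Proposition 1 gives

$$\ln2-C_{\rm ORB}\ge b\int_{-L_0}^{L_0}\alpha(l)\ln(1+e^{-l})\,dl.$$

This integral tends to $\pi^2/6$ as $L_0\to\infty$. Letting $\eta\to0$ completes the proof. ∎

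## References

[1] K. R. Duffy, J. Li, and M. Médard, "Capacity-achieving guessing random additive noise decoding," *IEEE Trans. Inf. Theory*, 2019.

[2] K. R. Duffy, W. An, and M. Médard, "Ordered reliability bits guessing random additive noise decoding," *IEEE Trans. Signal Process.*, 2022.

[3] M. Liu, Y. Wei, Z. Chen, and W. Zhang, "ORBGRAND is almost capacity-achieving," *IEEE Trans. Inf. Theory*, 2023.

[4] Z. Li and W. Zhang, "ORBGRAND: Achievable rate for general bit channels and application in BICM," arXiv:2401.11901.

[5] Z. Li and W. Zhang, "ORBGRAND is exactly capacity-achieving via rank companding," arXiv:2512.00347.

[6] Z. Li and W. Zhang, "Finite-blocklength analysis of soft-information GRAND with abandonment," arXiv:2612.44571.

[7] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, 1995.

[8] A. Lapidoth, "Mismatched decoding and the multiple-access channel," *IEEE Trans. Inf. Theory*, 1996.

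[9] V. B. Balakirsky, "A converse coding theorem for mismatched decoding at the output of binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 1995.

[10] J. Scarlett, A. Somekh-Baruch, A. Martinez, and A. Guillén i Fàbregas, "A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels," arXiv:1508.02374.

[11] J. Scarlett, "Diagnosing the refuted mismatched decoding converse for binary-input channels," arXiv:2609.28109.

[12] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785.

[13] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524.

[14] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

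[16] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the t-test," *Ann. Math. Statist.*, 1956.

[17] G. Caire, G. Taricco, and E. Biglieri, "Bit-interleaved coded modulation," *IEEE Trans. Inf. Theory*, 1998.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[19] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977.

[20] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, 2006.

[21] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, 1983.

[22] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," *Ann. Probab.*, 2018.

[23] C. Villani, *Topics in Optimal Transportation*. AMS, 2003.

[24] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
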